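# Sharp Rates and Asymptotic Efficiency of Lookahead-Bounded Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast lookahead-bounded Q-learning (LBQL) converges. LBQL clips the Q-learning iterates between bounds obtained by information relaxation, and El Shar and Jiang (2020) proved that it converges almost surely, without a rate. We prove finite-time bounds for the same algorithm under arbitrary behavior policies and adaptive stepsizes. When the optimal policy is unique, clipping reduces the stochastic approximation error from order $\sqrt\alpha$ to order $\alpha\sqrt\beta$, where $\alpha$ and $\beta$ are the two stepsizes. With exact penalties, the rate can therefore approach $n^{-3/2}$, and a central limit theorem shows that our exponent is exact. With experience replay, the last iterate is asymptotically efficient. Its sample complexity has leading term $\tilde O((1-\gamma)^{-3}\varepsilon^{-2})$, which does not involve the visit frequencies. When optimal actions tie, the lower-bound iterate keeps this leading term, but an example shows that the Q-iterate need not be accelerated.

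## 1. Introduction

Q-learning uses each observed transition to update one state-action pair, so its accuracy is limited by the pairs it sees least often. Many control problems offer more information. Their dynamics have the form $s'=f(s,a,w)$, where $f$ is known and the noise $w$ is observed. One observation of $w$ then says something about every pair.

The LBQL algorithm of El Shar and Jiang (2020) exploits this structure. It uses the current Q-iterate as the penalty in a sampled lookahead problem, averages the resulting upper and lower bounds, and projects the iterate between them. Their main theorems give almost sure convergence to $Q^*$. Standard Q-learning has the same guarantee, so these theorems leave open whether the bounds speed up learning.

We show that they do, and by how much. Throughout, $H=1/(1-\gamma)$.

**Main Contributions.**

1. We prove finite-time bounds for LBQL (Theorems 1 and 2). They imply both original convergence theorems and also cover a learned transition function.
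2. For exact penalties, a unique optimal policy, positive visit frequencies and stepsizes $k^{-p}$ and $k^{-q}$, we obtain the rate $n^{-(p+q/2)}$ up to a logarithm, with a matching limit law (Theorem 3). With ties, the rate can fall to $n^{-p/2}$ (Proposition 2).
3. For experience replay, we obtain a sample complexity with leading term $\tilde O(H^3/\varepsilon^2)$ (Theorem 4). When the optimal policy is unique, the last iterate has the smallest asymptotic covariance that any method can attain (Theorem 5).

Section 2 discusses earlier work and Section 3 defines the algorithm. Section 4 states the results, which are proved in the Appendix.

## 2. Related Literature

The closest work is El Shar and Jiang (2020). A later algorithm for weakly coupled problems also comes with an almost sure guarantee (El Shar and Jiang, 2023). Value bounds are used during learning by He et al. (2017) and Adamczyk et al. (2024), and Chen et al. (2020) iterate dual bounds in finite-horizon problems with known distributions. We know of no earlier rate for LBQL.

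Let $\mu_{\min}$ be the smallest visit frequency. Asynchronous Q-learning has leading sample complexity $\tilde O(H^4/(\mu_{\min}\varepsilon^2))$, and this is tight (G. Li et al., 2024; Peng, 2026). Variance reduction replaces $H^4$ by $H^3$ (G. Li et al., 2022). Limit laws for Zap and averaged Q-learning appear in Devraj and Meyn (2017), X. Li et al. (2023) and Rubtsov et al. (2026). These methods do not use $f$. We show that LBQL removes the factor $1/\mu_{\min}$ from the leading term.

Other algorithms are already known to benefit from exogenous structure (Alharbi et al., 2024; Wan et al., 2024; Maran et al., 2026; Pla et al., 2026). In particular, solving the empirical MDP exactly gives the first-order accuracy that we obtain. What is new is that LBQL reaches this accuracy while updating one pair from one sampled path per iteration.

Our proofs borrow several ideas. The ideal penalty gives a zero-variance bound (Brown et al., 2010; Brown and Haugh, 2017). Control variates built from value estimates, and their iterative improvement, are studied by Henderson and Glynn (2002), Gobet and Maire (2005) and Munos (2006). We also use the action gap (Farahmand, 2011), comparison with an accumulated noise process (Tsitsiklis, 1994), and the total variance argument of Azar et al. (2013).

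## 3. Background

### 3.1. MDP Model

Let $\mathcal S$ be a finite state space and $\mathcal Z$ the set of feasible pairs $z=(s,a)$, with $D=|\mathcal Z|<\infty$. Rewards are known and scaled so that $|r|\le1$. The noises $w_n$ are i.i.d., and $PV(z)=\mathbf E\,V(f(z,w))$. All norms are maximum norms.

Policies are deterministic and stationary. For a table $\varphi$ and a policy $\pi$, write $V_\varphi(s)=\max_a\varphi(s,a)$ and $P^\pi\varphi=P[\varphi(\cdot,\pi(\cdot))]$. Define
$$g(s,a)=V^*(s)-Q^*(s,a),\qquad \zeta(z,w)=\gamma\big(V^*(f(z,w))-PV^*(z)\big).$$
Let $\Delta$ be the smallest positive value of $g$, with $\Delta=\infty$ if $g\equiv0$. Thus $\Delta>0$ even when optimal actions tie.

### 3.2. Information Relaxation Bounds

At iteration $n$, the algorithm holds a *model* $\nu_n$, which is a probability law on maps $F:\mathcal Z\to\mathcal S$. Let $P_n$ be its transition kernel. The algorithm independently draws maps $F_1,F_2,\ldots\sim\nu_n$ and a horizon $\tau\ge1$ with $\mathbf P(\tau>t)=\gamma^t$.

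Starting from the current pair $\bar z_0=z_n$, a sequence of actions generates pairs $\bar z_t=(\bar s_t,\bar a_t)$ through $\bar s_t=F_t(\bar z_{t-1})$. Its penalized reward is
$$J=\sum_{t=0}^{\tau-1}\big[r(\bar z_t)+G_tV_\varphi(\bar z_t)\big]-\sum_{t=1}^{\tau-1}V_\varphi(\bar s_t),\tag{1}$$
where $G_t$ estimates $\gamma P$. The sample $\hat Q^U_n$ is the maximum of $J$ over $\bar a_1,\ldots,\bar a_{\tau-1}$. The sample $\hat Q^L_n$ is the value of $J$ under a policy $\pi_n$ that is greedy for $\varphi$.

El Shar and Jiang analyze three versions.

- **Exact:** $\nu_n$ is the law of $f(\cdot,w)$, and $G_t=\gamma P$.
- **Replay:** $\nu_n$ is the empirical law of $f(\cdot,w_1),\ldots,f(\cdot,w_{n+1})$, and $G_t=\gamma P_n$.
- **Batch:** $\nu_n$ is exact, and $G_tV(z)$ averages fresh copies of $\iota V(f(z,w))$, where $\iota$ is an independent Bernoulli$(\gamma)$ variable.

We call the penalties *model-based* if $G_t=\gamma P_n$ for some sequence of models chosen from the data. This includes the exact and replay versions, as well as models learned without knowledge of $f$.

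### 3.3. The LBQL Algorithm

Start from $L_0=-H\le Q'_0\le U_0=H$. At iteration $n$, choose $z_n$ and $\alpha_n,\beta_n\in[0,1]$ using the past, and observe $w_{n+1}$. The table $\varphi_n$ equals $Q'_n$, except that
$$\varphi_n(z_n)=(1-\alpha_n)Q'_n(z_n)+\alpha_n\big[r(z_n)+\gamma V_{Q'_n}(f(z_n,w_{n+1}))\big].$$
This is the table $Q_{n+1}$ in the proof of Theorem 1 of El Shar and Jiang. Compute the two samples with $\varphi=\varphi_n$, and update only the entry $z_n$:
$$\begin{aligned}
L_{n+1}(z_n)&=\min\{H,\ (1-\beta_n)L_n(z_n)+\beta_n\hat Q^L_n\},\\
U_{n+1}(z_n)&=\max\{-H,\ (1-\beta_n)U_n(z_n)+\beta_n\hat Q^U_n\},\\
Q'_{n+1}(z_n)&=\max\{L_{n+1}(z_n),\ \min\{\varphi_n(z_n),U_{n+1}(z_n)\}\}.
\end{aligned}$$
Since $\hat Q^L_n\le\hat Q^U_n$, induction gives $L_n\le Q'_n\le U_n$ and $\|Q'_n\|,\|\varphi_n\|\le H$.

Write $\alpha_n(z)=\alpha_n\mathbf 1\{z_n=z\}$, and define $\beta_n(z)$ likewise. Let $\mathcal G_n$ be the information available just before the lookahead is drawn.

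## 4. Rates for QL with Lookahead Bounds

### 4.1. The Lookahead Samples

Let $\tilde Q^\pi_n$ be the action-value function of $\pi$ under $P_n$. We measure the model error, and the combined error of the model and the penalty, by
$$\epsilon_n=\max_{\pi\text{ optimal}}\|\tilde Q^\pi_n-Q^*\|,\qquad y_n=\|\varphi_n-Q^*\|+\epsilon_n.$$
In the exact and batch versions, $\epsilon_n=0$.

**Proposition 1 (Lookahead Samples).** *For batch or model-based penalties:*

*(i) $|\hat Q^L_n|,|\hat Q^U_n|\le3H\tau$, and*
$$\mathbf E[\hat Q^L_n\mid\mathcal G_n]=\tilde Q^{\pi_n}_n(z_n)\le Q^*(z_n)+2H\epsilon_n,\qquad \mathbf E[\hat Q^U_n\mid\mathcal G_n]\ge Q^*(z_n)-\epsilon_n.$$

*For model-based penalties:*

*(ii) Both samples are within $4\tau y_n$ of $Q^*(z_n)$. If $y_n<\Delta/2$, then $\pi_n$ is optimal.*

*(iii) If the optimal policy is unique and $4\tau y_n<\Delta$, then $\hat Q^U_n=\hat Q^L_n$.*

Part (ii) says that the noise in the samples is proportional to the current error. Part (iii) says that, once the error is small, seeing the future rarely helps at all. The two bounds then merge and carry the Q-iterate with them.

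### 4.2. Analysis of Convergence

An interval of iterations is an *$\alpha$-sweep* if $\alpha_n(z)$ sums to at least $1$ over it for every $z$. Define *$\beta$-sweeps* likewise. When we count sweeps, they are disjoint.

Fix $0\le n_0<N\le\infty$, $B\ge1$, $\bar\epsilon\ge0$ and $\bar\alpha,\bar\beta,\delta\in(0,1)$. Put
$$\ell=\Big\lceil2\log\frac{10DB}{\delta\bar\alpha\bar\beta}\Big\rceil,\qquad\kappa=200H\sqrt{\bar\beta\ell},$$
and suppose that $\bar\alpha\ell\le1$ and $\bar\beta\ell\le1$. Let $\mathcal E$ be the event that
$$\sum_{n<N}(\alpha_n^2+\beta_n^2)\le B,\qquad\text{and}\qquad\alpha_n\le\bar\alpha,\quad\beta_n\le\bar\beta,\quad\epsilon_n\le\bar\epsilon\quad\text{for }n_0\le n<N.$$
Each of the next two theorems holds on $\mathcal E$, outside an event of probability at most $\delta$, simultaneously for all finite $n\le N$ and all choices of the other indices.

**Theorem 1 (Global Bound).** *Use batch or model-based penalties. If $[n_0,n)$ contains $j$ $\beta$-sweeps followed by $j$ $\alpha$-sweeps, then*
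$$\|Q'_n-Q^*\|\le4He^{-j/(2H)}+6H^2\sqrt{\bar\alpha\ell}+36H^2\sqrt{\bar\beta\ell}+2H\bar\epsilon.$$

Theorem 1 brings the iterates near $Q^*$ at the usual speed of stochastic approximation. Our main theorem describes the faster convergence that follows.

**Theorem 2 (Accelerated Convergence of LBQL).** *Use model-based penalties. Suppose that $n_1\ge n_0$ and that $[n_1,n)$ contains $\ell^2$ $\beta$-sweeps. Let*
$$Y=\max_{n_1\le k<n}\|Q'_k-Q^*\|+2H\bar\alpha+\bar\epsilon.$$

*(i) Both $L_n$ and $U_n$ are within $(4H+\kappa)Y$ of $Q^*$.*

*(ii) If $Y<\Delta/2$, then $\|L_n-Q^*\|\le\bar\epsilon+\kappa Y$.*

*(iii) Suppose that the optimal policy $\pi^*$ is unique, $Y\le\Delta/(12H\ell)$ and $\kappa\le1/2$. Let $\mathcal I(z)$ be the smallest interval containing $\tilde Q^{\pi^*}_k(z)$ for $n_1\le k<n$. Then $L_n(z)$, $Q'_n(z)$ and $U_n(z)$ are within $5\kappa(\bar\epsilon+H\bar\alpha)$ of $\mathcal I(z)$. In particular,*
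$$\|Q'_n-Q^*\|\le(1+5\kappa)\,\bar\epsilon+1000H^2\,\bar\alpha\sqrt{\bar\beta\ell}.$$

The first term is the model error, with a coefficient that tends to one as $\kappa\to0$. The second replaces the order $\sqrt{\bar\alpha}$ of Q-learning by $\bar\alpha\sqrt{\bar\beta}$.

The original convergence theorems follow under their own stepsize condition.

**Assumption 1.** Almost surely, $\sum_n\alpha_n(z)=\sum_n\beta_n(z)=\infty$ for every $z$, and $\sum_n(\alpha_n^2+\beta_n^2)<\infty$.

**Corollary 1.** *Suppose that Assumption 1 holds and that $\epsilon_n\to0$ almost surely, as it does in all three versions. Then $Q'_n\to Q^*$ almost surely. For model-based penalties, $L_n$ and $U_n$ also converge to $Q^*$ almost surely.*

### 4.3. Rates for the Idealized Algorithm

**Assumption 2.** At the $k$th visit to a pair, the stepsizes are $\alpha=(k+1)^{-p}$ and $\beta=(k+1)^{-q}$, where $0<p\le1$ and $0<q<1$. Almost surely, the number of visits to $z$ before iteration $n$ is
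$$\mu(z)\,n^{\theta(z)}\big(1+O(n^{-c_0})\big)$$
for some constants $\mu(z),c_0>0$ and $\theta(z)\in(0,1]$.

Put $\theta=\min_z\theta(z)$. An irreducible behavior chain gives $\theta=1$, and $\theta<1$ allows some visit frequencies to vanish. The stepsizes need not be square summable.

**Theorem 3 (Exact Penalties).** *Under Assumption 2, suppose that the optimal policy is unique and the penalties are exact.*

*(i) The errors of $L_n$, $Q'_n$ and $U_n$ are almost surely $O\big(n^{-\theta(p+q/2)}\sqrt{\log n}\big)$.*

*(ii) Let $\theta=1$ and $z=(s,\pi^*(s))$. Suppose that $\operatorname{Var}\zeta(z,w)>0$ and that $\pi^*$ can return to $s$ from $z$. Then $k^{p+q/2}$ times the error of $Q'(z)$ after the $k$th visit converges in distribution to a centered normal law with positive variance.*

The exact version knows the noise distribution, so a rate faster than $n^{-1/2}$ contradicts no statistical lower bound. Uniqueness cannot be dropped, as the next example shows.

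**Example 1.** Let $\mathcal S=\{0,1\}$ and $r(s,a)=s$. Let $f(s,a,w)=a+w\bmod2$, where $w$ is a fair bit. State $1$ has only action $0$, and state $0$ has actions $0$ and $1$. Every policy is optimal. The three pairs are sampled in cyclic order, beginning with $(1,0)$. The penalties are exact, and the stepsizes are those of Assumption 2 with $p=q<1$.

**Proposition 2 (Ties).** *There is a discount factor for which, in Example 1, almost surely*
$$\limsup_n n^{p/2}\|Q'_n-Q^*\|>0,\qquad\text{whereas}\qquad\|L_n-Q^*\|=O(n^{-p}\log n).$$

Thus the square-root order in Theorem 1 is attained. When ties are possible, Theorem 2(ii) supports reporting $L_n$ in place of $Q'_n$.

### 4.4. Convergence of LBQL with Experience Replay

In this section, $C$ denotes a sufficiently large universal constant, and $\Lambda_n=\log(2Dn/\delta)$.

**Lemma 1 (Model Error).** *In the replay version, with probability at least $1-\delta$, we have $\epsilon_n\le C\sqrt{H^3\Lambda_n/n}$ whenever $n\ge CH^2\Lambda_n$.*

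**Theorem 4 (Sample Complexity).** *Run the replay version for $N$ iterations with $\alpha_n=\beta_n=C_1TH\Lambda_N^2/N$, where $C_1$ is a suitable universal constant. Let $\Delta_1=\min\{\Delta,1\}$. On the event that every $T$ consecutive iterations visit every pair, the following hold outside an event of probability at most $\delta$.*

*(i) For every MDP, if $N\ge CTH^5\Lambda_N^3/\Delta_1^2$, then*
$$\|L_N-Q^*\|\le C\sqrt{\frac{H^3\Lambda_N}{N}}+\frac{CTH^4\Lambda_N^3}{N}.$$

*(ii) If the optimal policy is unique and $N\ge CTH^7\Lambda_N^5/\Delta_1^2$, then*
$$\|Q'_N-Q^*\|\le C\sqrt{\frac{H^3\Lambda_N}{N}}+\frac{CT^{3/2}(H\Lambda_N)^{7/2}}{N^{3/2}}.$$

In case (ii), accuracy $\varepsilon$ therefore takes
$$\tilde O\Big(\frac{H^3}{\varepsilon^2}+\frac{TH^{7/3}}{\varepsilon^{2/3}}+\frac{TH^7}{\Delta_1^2}\Big)$$
observations. The behavior policy affects only the terms of lower order in $1/\varepsilon$.

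We can also identify the leading term exactly. For a unique optimal policy, define
$$\psi(w)=(I-\gamma P^{\pi^*})^{-1}\zeta(\cdot,w),\qquad\Sigma=\operatorname{Cov}\psi(w).$$

**Theorem 5 (Asymptotic Efficiency).** *Under Assumption 2, suppose that the optimal policy is unique and $\theta(2p+q)>1$. Then the replay version satisfies*
$$Q'_n=Q^*+\frac1n\sum_{i=1}^n\psi(w_i)+o(n^{-1/2})\quad\text{almost surely},$$
*and so do $L_n$ and $U_n$. Hence $\sqrt n\,(Q'_n-Q^*)\Rightarrow\mathcal N(0,\Sigma)$.*

The limit depends on neither the stepsizes nor the behavior policy. This is consistent with the robustness that El Shar and Jiang observed in their experiments.

No estimator has a better limit. The random map $f(\cdot,w)$ takes finitely many values. Near the true law, $Q^*$ is a smooth function of their probabilities, with influence function $\psi$; see (2) in the Appendix. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) applies to this multinomial model. It states that, for every bowl-shaped loss, the local minimax risk of any estimator is at least the expected loss of $\mathcal N(0,\Sigma)$.

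The order $H^3$ in Theorem 4 is also necessary. Take a state with reward $1$ that persists with probability $\gamma$ and otherwise moves to a trap with reward $0$. Its entry of $\Sigma$ is $\gamma^3H^3/(1+\gamma)^4$.

Finally, for visit frequencies $\mu$, averaged Q-learning has asymptotic covariance
$$\Sigma_{\rm QL}=(I-\gamma P^{\pi^*})^{-1}\operatorname{diag}\big(\operatorname{Var}\zeta(z,w)/\mu(z)\big)(I-\gamma P^{\pi^*})^{-\top}$$
(Devraj and Meyn, 2017; Rubtsov et al., 2026). By the Cauchy–Schwarz inequality, $\big(\sum_zx_z\zeta(z,w)\big)^2\le\sum_zx_z^2\zeta(z,w)^2/\mu(z)$ for every vector $x$. Hence $\Sigma\preceq\Sigma_{\rm QL}$ for every such MDP and every $\mu$.

## 5. Conclusion

When the optimal policy is unique, the lookahead bounds improve the convergence exponent of Q-learning, and with experience replay they make the last iterate statistically efficient. With ties, the lower-bound iterate retains the leading sample complexity $\tilde O(H^3/\varepsilon^2)$.

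Our rates count observations, and an LBQL iteration costs more than a Q-learning iteration. The accelerated bounds also need a burn-in that depends on $\Delta$, so they are not uniform over all MDPs. We have not optimized this burn-in. Its sharp order, and rates for the finite-buffer implementation used in the original experiments, remain open.

## References

- Adamczyk, J., Makarenko, V., Tiomkin, S., and Kulkarni, R. (2024). Boosting soft Q-learning by bounding. arXiv:2406.18033.
- Alharbi, M., Roozbehani, M., and Dahleh, M. (2024). Sample efficient reinforcement learning with partial dynamics knowledge. *AAAI*.
- Azar, M., Munos, R., and Kappen, H. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Brown, D. and Haugh, M. (2017). Information relaxation bounds for infinite horizon Markov decision processes. *Operations Research*.
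- Brown, D., Smith, J., and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research*.
- Chen, N., Ma, X., Liu, Y., and Yu, W. (2020). Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295.
- Devraj, A. and Meyn, S. (2017). Zap Q-learning. *NeurIPS*.
- El Shar, I. and Jiang, D. (2020). Lookahead-bounded Q-learning. *ICML*. arXiv:2006.15690.
- El Shar, I. and Jiang, D. (2023). Weakly coupled deep Q-networks. *NeurIPS*.
- Farahmand, A. (2011). Action-gap phenomenon in reinforcement learning. *NeurIPS*.
- Gobet, E. and Maire, S. (2005). Sequential control variates for functionals of Markov processes. *SIAM Journal on Numerical Analysis*.
- He, F., Liu, Y., Schwing, A., and Peng, J. (2017). Learning to play in a day: Faster deep reinforcement learning by optimality tightening. *ICLR*.
- Henderson, S. and Glynn, P. (2002). Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research*.
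- Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*.
- Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. (2022). Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. *IEEE Transactions on Information Theory*.
- Li, X., Yang, W., Liang, J., Zhang, Z., and Jordan, M. (2023). A statistical analysis of Polyak–Ruppert averaged Q-learning. *AISTATS*.
- Maran, D., Salaorni, D., and Restelli, M. (2026). Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.
- Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- Munos, R. (2006). Geometric variance reduction in Markov chains. *JMLR*.
- Peng, Y. (2026). Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.
- Pla, C., Richard, H., Abeille, M., and Perchet, V. (2026). Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.
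- Rubtsov, A., Samsonov, S., Ulyanov, V., and Naumov, A. (2026). Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323.
- Tsitsiklis, J. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wan, J., Sinclair, S., Shah, D., and Wainwright, M. (2024). Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.

## Appendix A. Proofs

We use $\mathbf E\tau=H$ and $\mathbf E\tau^k\le\mathbf E[\tau(\tau+1)\cdots(\tau+k-1)]=k!H^k$.

### A.1. Proof of Proposition 1

Let $d_n=\gamma(P_n-P)V^*$. Subtracting the Bellman equations gives, for every policy $\pi$,
$$\tilde Q^\pi_n-Q^*=(I-\gamma P_n^\pi)^{-1}(d_n-\gamma P_n^\pi g).\tag{2}$$
For an optimal $\pi$ we have $P_n^\pi g=0$, so $\|d_n\|\le2\epsilon_n$. Since $g\ge0$, every policy satisfies $\tilde Q_n^\pi\le Q^*+2H\epsilon_n$.

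*Part (i).* Equation (1) gives $|J|\le\tau(1+2H)\le3H\tau$. Under a fixed policy $\pi$, each term
$$\mathbf 1\{\tau>t\}\,G_tV_\varphi(\bar z_t)-\mathbf 1\{\tau>t+1\}\,V_\varphi(\bar s_{t+1})$$
has conditional mean zero, so $\mathbf E[J\mid\mathcal G_n]=\tilde Q_n^\pi(z_n)$. Taking $\pi=\pi_n$ handles the lower sample. The upper sample is at least the value of $J$ under an optimal policy.

*Part (ii).* Let $v=V_{\varphi_n}-V^*$. Substituting $r+\gamma P_nV_{\varphi_n}=Q^*+d_n+\gamma P_nv$ into (1) yields
$$J=Q^*(z_n)-\sum_{t=1}^{\tau-1}g(\bar z_t)+R,\qquad R=\sum_{t=0}^{\tau-1}(d_n+\gamma P_nv)(\bar z_t)-\sum_{t=1}^{\tau-1}v(\bar s_t).\tag{3}$$
Every action sequence has $|R|\le2\tau y_n$. Every greedy action has $g\le2\|\varphi_n-Q^*\|\le2y_n$. Both claims follow.

*Part (iii).* Here $\pi_n=\pi^*$, so $\hat Q_n^L\ge Q^*(z_n)-2\tau y_n$. Any other action sequence contains a suboptimal action, and so has $J\le Q^*(z_n)-\Delta+2\tau y_n<\hat Q^L_n$. ∎

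### A.2. Two Technical Lemmas

Both lemmas concern an accumulated noise process
$$W_{n+1}=(1-\eta_n)W_n+\eta_n\xi_n,\qquad\eta_n\in[0,1].\tag{4}$$

**Lemma A.1.** *Let $W$ start at zero. For a filtration $(\mathcal H_n)$, let $\eta_n$ be $\mathcal H_n$-measurable and $\xi_n$ be $\mathcal H_{n+1}$-measurable. Suppose that $\eta_n\le\bar\eta$, $\sum_n\eta_n^2\le B$, and*
$$\mathbf E[e^{\lambda\xi_n}\mid\mathcal H_n]\le e^{\lambda^2\sigma^2}\quad\text{for }|\lambda|\le1/\sigma.\tag{5}$$
*If $\bar\eta\ell\le1$ and $B/\bar\eta\le e^\ell$, then $\mathbf P\big(\sup_n|W_n|>3\sigma\sqrt{\bar\eta\ell}\big)\le4e^{-\ell}$.*

*Proof.* Take $\lambda=\sigma^{-1}\sqrt{\ell/\bar\eta}$, so that $\lambda\eta_n\le1/\sigma$, and let $\Phi_n=\cosh(\lambda W_n)\ge1$. By (5), the convexity of $\log\cosh$, and the weighted AM–GM inequality,
$$\mathbf E[\Phi_{n+1}\mid\mathcal H_n]\le\Phi_n^{1-\eta_n}\big(e^{\ell\eta_n/\bar\eta}\big)^{\eta_n}\le\Phi_n+\eta_n\big(e^{\ell\eta_n/\bar\eta}-1\big)\le\Phi_n+\frac{e^\ell}{\bar\eta}\eta_n^2.$$
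Hence $\Phi_n+(e^\ell/\bar\eta)\big(B-\sum_{k<n}\eta_k^2\big)$ is a nonnegative supermartingale with initial value at most $2e^{2\ell}$. On the event in the statement, it exceeds $e^{3\ell}/2$. The maximal inequality finishes the proof. ∎

We will use the following sufficient condition: if $|X|\le A\tau$, then $\xi=X-\mathbf EX$ satisfies (5) with $\sigma=4AH$. Indeed, $\mathbf E|\xi|^k\le k!(2AH)^k$, so $\mathbf Ee^{\lambda\xi}\le1+8\lambda^2A^2H^2$ for $|\lambda|\le1/(4AH)$.

When we build a process (4) from $\alpha_n(z)$ or $\beta_n(z)$, we set its stepsizes to zero from time $N$ onward, and also from the first iteration at which a stepsize condition in $\mathcal E$ fails. This rule is predictable, and on $\mathcal E$ it changes nothing before time $N$.

**Lemma A.2.** *Suppose that $|W_k|\le\omega$ for $t\le k\le n$, and that*
$$x_{k+1}\le\max\{c,\ (1-\eta_k)x_k+\eta_k(b+\xi_k)\}\qquad(t\le k<n).$$
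*Then, for every $m\ge\max\{b,c+\omega\}$,*
$$x_n-W_n\le m+(x_t-W_t-m)^+\exp\Big(-\sum_{k=t}^{n-1}\eta_k\Big).$$

*Proof.* The sequence $u_k=x_k-W_k-m$ satisfies $u_{k+1}\le\max\{0,(1-\eta_k)u_k\}$. ∎

### A.3. Proof of Theorem 1

For each $z$, start three processes (4) at time $n_0$.

- Two use the stepsizes $\beta_k(z)$ and the lower and upper samples, centered given $\mathcal G_k$. By Proposition 1(i), they satisfy (5) with $\sigma=12H^2$.
- The third, written $W_k(z)$, uses the stepsizes $\alpha_k(z)$ and the centered Q-learning target. By Hoeffding's lemma, it satisfies (5) with $\sigma=H$.

By Lemma A.1, outside probability $12De^{-\ell}\le\delta$, these processes are bounded by $\omega_\beta=36H^2\sqrt{\bar\beta\ell}$ and $\omega_\alpha=3H\sqrt{\bar\alpha\ell}$, respectively.

Apply Lemma A.2 to $L_k(z)-Q^*(z)$ and to $Q^*(z)-U_k(z)$, with $c=-\infty$ and $m=b=2H\bar\epsilon$. Both sequences are at most $2H$ at time $n_0$. After the $j$ $\beta$-sweeps, both therefore stay below
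$$c_*=2H\bar\epsilon+\omega_\beta+2He^{-j}.$$

The projection satisfies $\min\{U_{k+1},\varphi_k\}\le Q'_{k+1}\le\max\{L_{k+1},\varphi_k\}$. From that time on, for either sign, $x_k=\pm(Q'_k-Q^*)(z)$ therefore obeys
$$x_{k+1}\le\max\big\{c_*,\ (1-\alpha_k(z))x_k+\alpha_k(z)\big(\gamma\|Q'_k-Q^*\|\pm\xi_k\big)\big\},$$
where $\xi_k$ is the centered Q-learning target.

Let $E_*=c_*+H\omega_\alpha$. Suppose that $\|Q'_k-Q^*-W_k\|\le E_*+u$ from some time onward. This holds initially with $u=2H$. Then
$$\gamma\|Q'_k-Q^*\|\le\gamma(E_*+u+\omega_\alpha)\le E_*+\gamma u.$$
Apply Lemma A.2 with $m=E_*+\gamma u$. After one more $\alpha$-sweep, $u$ may be replaced by
$$\gamma u+e^{-1}(1-\gamma)u\le e^{-1/(2H)}u.$$
After $j$ such sweeps, $\|Q'_n-Q^*\|\le\omega_\alpha+E_*+2He^{-j/(2H)}$, which implies the theorem. ∎

### A.4. Proof of Theorem 2

**Step 1: A crude bound on $L$ and $U$.** For each pair and each of the two samples, start a process (4) at time $0$, with stepsizes $\beta_k(z)$ and the centered sample as noise. The noise has conditional variance at most $18H^4$. Hence
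$$W_k^2+18H^4\Big(B-\sum_{i<k}\beta_i(z)^2\Big)$$
is a nonnegative supermartingale. Outside probability $36DBe^{-\ell}$, all these processes are bounded by $\omega=H^2e^{\ell/2}$.

Apply Lemma A.2 to $-L_k(z)$ and $U_k(z)$, with $m=3H^2+\omega$. Since $L_k\le H$, $U_k\ge-H$ and $e^{\ell/2}\ge10$, we obtain
$$\|L_k\|,\|U_k\|\le3H^2+2\omega\le3H^2e^{\ell/2}\qquad(k\le N).\tag{6}$$

**Step 2: Noise at every scale.** Consider the levels $y^{(i)}=2^{i+1}H\bar\alpha$ for $0\le i\le\lceil\log_2(2/\bar\alpha)\rceil$. There are at most $3/\bar\alpha$ levels. The largest is at least $4H$, which always bounds $y_k$.

For each level, pair and sample, start a process (4) at $n_0$ with stepsizes $\beta_k(z)$. Its noise is the centered sample multiplied by $\mathbf 1\{y_k\le y^{(i)}\}$. This indicator is $\mathcal G_k$-measurable, so Proposition 1(ii) gives (5) with $\sigma=16Hy^{(i)}$. Outside probability $24De^{-\ell}/\bar\alpha$, every such process is bounded by $48Hy^{(i)}\sqrt{\bar\beta\ell}$.

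The two exceptional probabilities sum to less than $\delta$. The rest of the proof is deterministic.

**Step 3: Tracking.** Let $[t,t')\subseteq[n_0,N)$ contain $\ell$ $\beta$-sweeps, and suppose that $y_k\le y$ on this interval, where $y\ge2H\bar\alpha$. Let $\mathcal I$ be a compact interval that meets $[-H,H]$ and contains $\mathbf E[\hat Q_k^L\mid\mathcal G_k]$ at every visit $k\in[t,t')$ to $z$. We claim that
$$\operatorname{dist}(L_{t'}(z),\mathcal I)\le193Hy\sqrt{\bar\beta\ell},\tag{7}$$
and that the same statement holds with $U$ in place of $L$.

Choose a level between $\min\{y,4H\}$ and $2y$. Its indicator equals one throughout $[t,t')$, and its process is bounded by $\omega=96Hy\sqrt{\bar\beta\ell}$. Apply Lemma A.2 to $x_k=L_k(z)$ or $U_k(z)$, with $b=c=\max\mathcal I\ge-H$ and $m=b+\omega$. By (6),
$$x_{t'}\le\max\mathcal I+2\omega+e^{-\ell}\big(3H^2e^{\ell/2}+H\big).$$
The last term is at most $H^2\bar\alpha\bar\beta\le Hy\sqrt{\bar\beta\ell}$. The same argument applies to $-x_k$, with $b=c=-\min\mathcal I\ge-H$. This proves (7).

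**Step 4: Parts (i) and (ii).** Since $\|\varphi_k-Q'_k\|\le2H\bar\alpha$, we have $y_k\le Y$ on $[n_1,n)$. By Proposition 1(ii), the conditional means of both samples are within $4HY$ of $Q^*(z)$. If $Y<\Delta/2$, then $\pi_k$ is optimal, so the mean of the lower sample is within $\bar\epsilon$ of $Q^*(z)$. Both parts now follow from (7).

**Step 5: Part (iii).** On $[n_1,n)$ we have $\pi_k=\pi^*$, so the means of the lower samples lie in $\mathcal I(z)$. The two samples agree unless $\tau\ge3H\ell$, which has probability at most $\gamma^{3H\ell-1}\le e^{-2\ell}$. By Proposition 1(ii) and the Cauchy–Schwarz inequality,
$$\mathbf E[\hat Q^U_k-\hat Q^L_k\mid\mathcal G_k]\le8y_k\,\mathbf E\big[\tau\mathbf 1\{\tau\ge3H\ell\}\big]\le12Hy_ke^{-\ell}\le Hy_k\sqrt{\bar\beta\ell}.\tag{8}$$

Let $t_0=n_1$, let $t_i$ be the end of the first $i\ell$ sweeps, and put
$$Y_i=\max_{t_i\le k<n}\|Q'_k-Q^*\|+2H\bar\alpha+\bar\epsilon\qquad(0\le i<\ell).$$
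By (7) and (8), for $t_{i+1}\le k\le n$, both $L_k(z)$ and $U_k(z)$ are within $\kappa Y_i$ of $\mathcal I(z)$. So is $Q'_k(z)$, which lies between them. Every point of $\mathcal I(z)$ is within $\bar\epsilon$ of $Q^*(z)$, so
$$Y_{i+1}\le\kappa Y_i+2(\bar\epsilon+H\bar\alpha).$$
We have $\kappa\le1/2$, $Y_0\le4H+\bar\epsilon$ and $2^{1-\ell}\le\bar\alpha/5$. It follows that $Y_{\ell-1}\le5(\bar\epsilon+H\bar\alpha)$. The case $i=\ell-1$, $k=n$ of the distance bound proves (iii). ∎

### A.5. Proof of Corollary 1

Fix $\delta$, take $N=\infty$, and choose $B$ so that $\sum_n(\alpha_n^2+\beta_n^2)\le B$ with probability at least $1-\delta$. Let $\bar\alpha=\bar\beta=\bar\epsilon=\eta$ be small. For large $n_0$, we have $\mathbf P(\mathcal E)\ge1-2\delta$, and $\ell$ does not depend on $n_0$.

There are infinitely many sweeps of both kinds. By Theorem 1, with probability at least $1-3\delta$,
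$$\limsup_n\|Q'_n-Q^*\|\le42H^2\sqrt{\eta\ell}+2H\eta.$$
For model-based penalties, Theorem 2(i) then bounds the limiting errors of $L_n$ and $U_n$ by $O(H^3\sqrt{\eta\ell})$, outside a further probability $\delta$. Let $\eta\to0$, so that $\eta\ell\to0$, and then let $\delta\to0$. ∎

### A.6. Proof of Lemma 1

We use the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4). For $m\ge2$ i.i.d. variables in $[0,1]$ with sample variance $\hat\sigma^2$, each one-sided deviation of the sample mean is at most
$$\sqrt{2\hat\sigma^2\log(2/\delta')/m}+\frac{7\log(2/\delta')}{3(m-1)}$$
with probability at least $1-\delta'$. A union bound over pairs, signs and $n\ge2$ gives, entrywise and with probability at least $1-\delta$,
$$|d_n|\le C\gamma\sqrt{\operatorname{Var}_{P_n}(V^*)\,\Lambda_n/n}+CH\Lambda_n/n.$$

Let $\pi$ be any optimal policy. Write $\tilde Q=\tilde Q^\pi_n$, $\tilde V(s)=\tilde Q(s,\pi(s))$ and $\Gamma=(I-\gamma P_n^\pi)^{-1}$. Then
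$$\gamma^2\operatorname{Var}_{P_n}(\tilde V)=\gamma^2P^\pi_n\tilde Q^2-(\tilde Q-r)^2\le2H-(I-\gamma P^\pi_n)\tilde Q^2.$$
The matrix $\Gamma$ is nonnegative with row sums $H$. Hence $\Gamma\gamma^2\operatorname{Var}_{P_n}(\tilde V)\le2H^2$, and the Cauchy–Schwarz inequality gives $\Gamma\gamma\sqrt{\operatorname{Var}_{P_n}(\tilde V)}\le\sqrt{2H^3}$.

The standard deviations of $V^*$ and $\tilde V$ differ by at most $\epsilon_n$. Using (2) and maximizing over $\pi$, we get
$$\epsilon_n\le C\sqrt{\Lambda_n/n}\,\big(\sqrt{2H^3}+H\epsilon_n\big)+CH^2\Lambda_n/n.$$
When $n/(H^2\Lambda_n)$ exceeds a large constant, the term containing $\epsilon_n$ can be absorbed on the left. The last term is then $O(\sqrt{H^3\Lambda_n/n})$. ∎

### A.7. Proof of Theorem 4

Let $\eta$ be the common stepsize and $\Lambda=\Lambda_N$. We apply Lemma 1 and Theorems 1 and 2, each with confidence $\delta/3$, taking
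$$n_0=\lceil N/2\rceil,\qquad B=2N,\qquad\bar\alpha=\bar\beta=\eta,\qquad\bar\epsilon=C\sqrt{H^3\Lambda/N}.$$
Since $\eta\ge1/N$, we have $\ell=O(\Lambda)$, with a constant independent of $C_1\ge1$. Either lower bound on $N$ ensures that $\eta\ell\le1$, that $\kappa\le1/2$, and that Lemma 1 applies from $n_0$ onward.

A sweep takes at most $2T/\eta$ iterations. Let $j=\lceil2H\ell\rceil$. For $C_1$ large enough, $[n_0,N)$ contains $2j+\ell^2$ sweeps. Let $n_1$ be the end of the first $2j$. Theorem 1 gives
$$Y=O\big(H^2\sqrt{\eta\Lambda}\big)=O\big(\sqrt{TH^5\Lambda^3/N}\big).$$
The two lower bounds on $N$ give $Y<\Delta/2$ and $Y\le\Delta/(12H\ell)$, respectively. Theorem 2(ii) and (iii) now yield the claims, because
$$\kappa Y=O(H^3\eta\Lambda),\qquad\kappa H\eta=O(H^2\eta^{3/2}\Lambda^{1/2}).\qquad∎$$

### A.8. Proofs of Theorems 3 and 5

Constants in this section may depend on the problem. For each large $N$, we apply the finite-time results with $B=2N$ and $\delta=N^{-2}$. We take $\bar\alpha$ and $\bar\beta$ to be suitable constant multiples of $n_0^{-\theta p}$ and $n_0^{-\theta q}$. We take $\bar\epsilon=0$ for exact penalties, and a constant multiple of $\sqrt{\log N/n_0}$ for replay. Then $\ell=O(\log N)$. By Assumption 2, Lemma 1 and the Borel–Cantelli lemma, almost surely $\mathcal E$ and the conclusions hold for all large $N$.

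**Step 1: A preliminary rate.** Both stepsizes are at least $1/(k+1)$ at the $k$th visit. Hence $[m,e^{2/\theta}m)$ is a sweep of both kinds for all large $m$. The interval $[\sqrt N,N)$ contains order $\log N$ such sweeps. Theorem 1, with $n_0=\lceil\sqrt N\rceil$, gives $\|Q'_N-Q^*\|=O(N^{-c_1})$ for some $c_1>0$.

**Step 2: The accelerated rate.** Choose $c_2$ with $0<2c_2<\min\{c_0,\theta(1-q)\}$, and take $n_0=n_1=N-\lfloor N^{1-c_2}\rfloor$. Divide $[n_1,N)$ into order $N^{c_2}$ intervals, each of length of order $N^{1-2c_2}$. Each interval contains order $N^{\theta(z)-2c_2}$ visits to $z$. Its total $\beta$-stepsize at $z$ is therefore of order $N^{\theta(z)(1-q)-2c_2}\to\infty$, so it is a $\beta$-sweep.

By Step 1, $Y$ decays polynomially. Theorem 2(iii) thus applies, and places all three iterates within
$$O\big(N^{-\theta q/2}\sqrt{\log N}\,(\bar\epsilon+N^{-\theta p})\big)\tag{9}$$
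of $\mathcal I(z)$. For exact penalties, $\mathcal I(z)=\{Q^*(z)\}$. This proves Theorem 3(i).

**Step 3: Replay.** If $\theta(2p+q)>1$, then (9) is $o(N^{-1/2})$. Almost surely, $\|P_k-P\|=O(\sqrt{\log k/k})$. Equation (2) therefore gives
$$\tilde Q_k^{\pi^*}-Q^*=\frac1{k+1}\sum_{i=1}^{k+1}\psi(w_i)+O\Big(\frac{\log k}{k}\Big).$$
The vectors $\psi(w_i)$ are bounded, centered and independent. By Hoeffding's inequality and the Borel–Cantelli lemma, the displayed average differs from $N^{-1}\sum_{i\le N}\psi(w_i)$ by $O(N^{-(1+c_2)/2}\sqrt{\log N})$, uniformly over $n_1\le k<N$. This proves Theorem 5.

**Step 4: The limit law for exact penalties.** Let $z=(s,\pi^*(s))$ be as in Theorem 3(ii), and index all quantities by the visits to $z$.

Almost surely, $\tau_k=O(\log k)$ and $y_k=O(k^{-p})$. By Proposition 1(iii), the two samples eventually agree at every visit. Positive variance of $\zeta(z,w)$ implies $|Q^*(z)|<H$, so truncation at $\pm H$ eventually stops. From then on, $U(z)-L(z)$ is multiplied by $1-\beta_k$ at each visit, and it decays faster than any power of $k$. It therefore suffices to study $L(z)$.

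Let $M_k(v)$ be the term $R$ of (3), evaluated along the path of $\pi^*$ in the $k$th lookahead. It is linear in $v$, has mean zero, and satisfies $|M_k(v)|\le2\tau_k\|v\|$. Let $\zeta_k$ be the value of $\zeta(z,w)$ observed at that visit. The pairs $(\zeta_k,M_k)$ are i.i.d., with independent components.

Define $v'_k$ by $V_{\varphi_k}-V^*=\alpha_k\zeta_k\mathbf 1_s+v'_k$. Once the greedy policy is $\pi^*$, the Q-learning update shows that $\|v'_k\|$ is at most the current error of $Q'$. By part (i), eventually $\|v'_k\|\le\alpha_kk^{-q/3}$.

Put $c_{ki}=\beta_i\prod_{j=i+1}^k(1-\beta_j)$. Up to a term that almost surely decays faster than any power of $k$, the error of $L(z)$ after visit $k$ equals
$$\sum_{i\le k}c_{ki}\alpha_i\zeta_iM_i(\mathbf 1_s)+\sum_{i\le k}c_{ki}M_i(v'_i)\,\mathbf 1\{\|v'_i\|\le\alpha_ii^{-q/3}\}.$$
The weights are negligible unless $k-i\le k^q\log^2k$. In that range, $\alpha_i/\alpha_k$ and $\beta_i/\beta_k$ tend uniformly to one. Consequently,
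$$\sum_{i\le k}c_{ki}^2\alpha_i^2\sim\tfrac12\alpha_k^2\beta_k,\qquad\max_{i\le k}c_{ki}\alpha_i=O(\alpha_k\beta_k).$$
The second sum in the error has orthogonal terms and second moment $o(\alpha_k^2\beta_k)$. By Lindeberg's theorem, the first sum, divided by $\alpha_k\sqrt{\beta_k}$, converges to
$$\mathcal N\big(0,\ \tfrac12\operatorname{Var}\zeta(z,w)\ \mathbf E[M_1(\mathbf 1_s)^2]\big).$$

To see that the variance is positive, take a shortest possible path from $z$ back to $s$ under $\pi^*$. With positive probability, the lookahead follows this path and ends just before the return. On that event, $M_1(\mathbf 1_s)>0$. ∎

### A.9. Proof of Proposition 2

Here $\Delta=\infty$, and $[N/2,N)$ contains order $N^{1-p}$ sweeps. Theorems 1 and 2(ii), with the Borel–Cantelli argument of Section A.8, give the bound on $L_n$.

Call one cycle through the three pairs a *round*, and let $\eta_k=(k+1)^{-p}$ be the stepsize in round $k$. By Theorem 2(i), on the event that the error of $Q'_n$ is $o(n^{-p/2})$, so are the errors of $L_n$ and $U_n$, almost surely.

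Fix a small $c>0$ and a large $k_0$. Let $n^\dagger$ be the first iteration, in a round $k\ge k_0$, at which one of the three tables has error greater than $c\sqrt{\eta_k}$. It suffices to show that $n^\dagger<\infty$ almost surely, for every large $k_0$.

**Step 1: The duality gap amplifies errors.** Let $v=V_{\varphi_n}-V^*$ and $h=v(1)-v(0)$. By (3), $J$ equals a term independent of the actions, minus $h$ times the number of indices $1\le t<\tau$ with $\bar s_t=1$.

Under either stationary policy, the long-run frequency of state $1$ is $1/2$. With knowledge of the noise, the next state from $0$ can be chosen freely, so the frequencies $0$ and $2/3$ are both attainable. As $\gamma\to1$, we have $\tau\to\infty$ in probability. Set $K=40960$. By the law of large numbers, we can fix $\gamma\ge1/2$ so that
$$\mathbf P\big(\hat Q^U_n-\hat Q^L_n\ge K|h|\ \big|\ \mathcal G_n\big)\ge\tfrac12.\tag{10}$$

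**Step 2: The iterate spreads across its interval.** Condition on the history at the start of a round $k\ge k_0$ before $n^\dagger$. Let $\eta=\eta_k$, and let $u$ be the current width $U(1,0)-L(1,0)$. All stepsizes are below one, so $0<u\le2c\sqrt\eta$.

Consider the window of the next $2m$ rounds, where $m=\lceil1000u^2/\eta^2\rceil$. For small $c$ and large $k_0$, we have $m\eta\le1/K$, and all stepsizes in the window lie in $[\eta/2,\eta]$.

*Claim.* At each of the last $m$ visits to $(1,0)$ in the window, with probability at least $1/20$, either $n^\dagger$ has been reached or $|h|\ge u/64$.

Since $V^*(1)-V^*(0)=1$, a Q-learning step in round $i$ before $n^\dagger$ changes the visited entry by
$$\gamma\eta_i\big(s'-\tfrac12\big)+\chi,\qquad|\chi|\le2c\eta^{3/2},$$
where the next state $s'$ is a fresh fair bit.

Suppose first that $u\le4\eta$. For small $c$, the two possible values of $h$ at the visit differ by at least $\eta/8$. One of them has $|h|\ge\eta/16\ge u/64$, which proves the claim in this case.

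Now suppose that $u>4\eta$. For each pair, define a reference process that starts at the current entry of $Q'$. It takes only the steps $\gamma\eta_i(s'-\frac12)$, and it is projected onto that pair's interval as it stood at the start of the window. The three reference processes are independent.

Let $Z$ be the sum of all $|\chi|$ and all absolute changes of $L$ and $U$, over the iterations of the window before $n^\dagger$. Projection is 1-Lipschitz in the maximum norm, jointly in the point and the two endpoints. Hence each true entry stays within $Z$ of its reference process until $n^\dagger$.

For large $k_0$, we have $2H\eta\le c\sqrt\eta$. Proposition 1(ii) then shows that each iteration contributes $O(Hc\eta^{3/2})$ to $\mathbf EZ$. Thus
$$\mathbf EZ=O(Hc\,u^2/\sqrt\eta)=O(Hc^2u),$$
and $\mathbf P(Z>u/64)\le1/20$ for small $c$.

Read the last $m$ steps of the reference process at $(1,0)$ backward from the visit. They are independent and symmetric, with sizes in $[\eta/8,\eta/2]$, and $\eta/2<u/8$. Extend them by further independent steps of this kind. By optional stopping, their partial sums leave $(-u/4,u)$ at the upper end with probability at least $2/11$, and the mean exit time is at most $81u^2/\eta^2$. An upper exit therefore occurs within $m$ steps with probability at least $2/11-0.081>1/10$.

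On this event, the reference process is in the top quarter of its interval. Indeed, if it was clipped from above during those steps, it has lost at most $u/4$ since the last such clipping. Otherwise it has gained at least $u$. By symmetry, it is also in the bottom quarter with probability at least $1/10$.

These two quarters are $u/2$ apart, and the reference processes at state $0$ are independent of this one. So the value of $h$ computed from the reference processes has absolute value at least $u/4$ with probability at least $1/10$. The true value, which includes the current Q-learning step, differs from it by at most $3Z+u/8$. When $Z\le u/64$, this leaves $|h|\ge u/64$. The claim follows.

**Step 3: The interval cannot close.** For each of the last $m$ visits to $(1,0)$, let $X_i$ indicate that $n^\dagger$ has been reached or that $\hat Q^U-\hat Q^L\ge Ku/64$. By the claim and (10), $\mathbf EX_i\ge1/40$. Put $S=(K\eta/128)\sum_iX_i$. Then $S\le1$ and $\mathbf ES\ge8m\eta$.

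Truncation at $\pm H$ can only widen the interval. If the window ends before $n^\dagger$, the final width therefore satisfies
$$u'\ge(1-\eta)^{2m}u(1+S).$$
Using $(1+S)^{-1}\le1-S/2$, we obtain
$$\mathbf E\Big[\frac u{u'}\,\mathbf 1\{\text{the window ends before }n^\dagger\}\Big]\le e^{4m\eta}(1-4m\eta)\le1.$$

Place such windows end to end, starting from round $k_0$. At their endpoints, the ratio of the initial width to the current width, set to zero from $n^\dagger$ onward, is a nonnegative supermartingale. It is therefore almost surely bounded. On $\{n^\dagger=\infty\}$, the width is at most $2c\sqrt{\eta_k}\to0$, so the ratio is unbounded. Hence $n^\dagger<\infty$ almost surely. ∎
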